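# A Short Proof of the Threshold Rule for Quickest Detection in Infinitely Many ON–OFF Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*—A user searches for an idle period among infinitely many independent, identically distributed ON–OFF processes with geometric busy and idle times. It takes one noisy measurement at a time and never returns to an abandoned process. The cost is the delay plus a penalty for declaring a busy process idle. Zhao and Ye showed that a two-threshold rule is optimal, with the switching threshold equal to the fraction of idle time, provided that the two transition probabilities sum to at most one and immediate declaration is not optimal. We give a short, self-contained proof. The main step, monotonicity of the continuation cost, is reduced by concavity to one comparison: measuring a process that was busy a moment ago is no worse than measuring one that is certain to be busy now. No finite-horizon approximation, differentiation, or ordering of likelihood ratios is needed. The proof applies to arbitrary observation densities and also gives the threshold structure under a positive switching time.**

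***Index Terms*—Concavity, ON–OFF process, optimal stopping, partially observable Markov decision process (POMDP), quickest detection, threshold policy.**

## I. INTRODUCTION

### A. Quickest Detection in Multiple ON–OFF Processes

Bayesian quickest detection began with Shiryaev's study of a single process whose distribution changes once, at a random time [1]. For a geometric change time, it is optimal to raise an alarm when the posterior probability of a change reaches a threshold.

Motivated by the search for vacant channels in cognitive radio, Zhao and Ye [2] considered many processes, each alternating between busy and idle periods. After every measurement the user may continue with the current process, switch to another, or declare the current one idle. Their main result [2, Theorem 1] concerns an infinite supply of identical two-state Markov processes with nonnegative correlation in time. Outside the trivial case of immediate declaration, the user should switch when the posterior idle probability is below its stationary value, declare when it reaches a second threshold, and continue in between.

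The difficulty lies in showing that the cost of continuing does not increase with the posterior idle probability. The proof in [2, Appendix A] truncates the horizon and runs two inductions, one for concavity and one for monotonicity. The second differentiates under an integral and controls one of the resulting terms with an auxiliary lemma on likelihood ratios. A passage to the limit completes the argument.

### B. Main Results

We prove this theorem from the definition of the cost, with no additional assumptions.

The idea is to index the cost by the idle probability at the *next* measurement. Let $W(q)$ be the least cost when the user must first measure a process that is idle with probability $q$. As an infimum of affine functions, $W$ is concave. Let $V(0)$ be the least cost from a process known to be busy, and let $p_B>0$ be the probability that a busy process becomes idle in one step. We show that

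$$
W(p_B)\ \le\ 1+V(0)\ \le\ W(0). \tag{1}
$$

The left inequality says that a user at a busy process loses at most one unit of time by taking an extra measurement. The right one says that measuring a process certain to be busy wastes that whole unit. By concavity, $W$ is then nonincreasing on $[p_B,1]$, which contains every value of $q$ that the user can face when the correlation is nonnegative. The value $q=0$ never occurs in the search and serves only for comparison.

This replaces both inductions, the derivative estimate, the auxiliary lemma, and the limit. The observation densities enter no calculation. Section III applies the same argument to uniqueness of the optimal action and to a positive switching time. The results of [2] on finitely many processes are not treated here.

### C. Other Related Work

Monotonicity of POMDP value functions has a general theory, due to Albright [3] and Lovejoy [4] and surveyed in [5]; see [6] for a recent application. It provides the shortest alternative to the calculation in [2] that we know of. That route has three steps: show that the next posterior is stochastically increasing in the present one, propagate monotonicity through value iteration, and show that the iteration converges to the value function. The present proof needs none of them.

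The closest related model has processes whose states never change. Lai, Poor, Xin, and Georgiadis [7] proved that switching at the prior is optimal there. Bayraktar and Kravitz [8] studied Brownian observations, and Geng, Xu, and Lai [9] studied mixed observations. Katehakis, Ross, and Zhao [10] recently showed that, from a fresh start, the two-threshold rule remains optimal when revisits are allowed. Concavity of the cost and its boundary values are familiar tools in this literature [7], [9]. In the static model a busy process stays busy, so continuing on it is plainly useless. An ON–OFF process may become idle while the user waits, and (1) is the step that accounts for this.

Two of our ingredients are classical. Concavity of the Bayes risk as an infimum of affine functions, with the resulting convexity of stopping regions, goes back to Wald and Wolfowitz [11] and to Arrow, Blackwell, and Girshick [12]. Lemma 2 is the standard verification argument for nonnegative costs [13], which we include for completeness. The contribution here is the use of (1), which to our knowledge has not appeared for this problem.

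## II. QUICKEST DETECTION IN THE INFINITE REGIME

### A. Problem Statement

We use the model of [2, Section III].

*1) States:* The processes are independent Markov chains on $\{0,1\}$, where 0 means busy and 1 means idle. In one step a busy process becomes idle with probability $p_B>0$, and an idle process becomes busy with probability $p_I>0$. The fraction of idle time is $\lambda_0=p_B/(p_B+p_I)\in(0,1)$. A process that is now idle with probability $\lambda$ is idle one step later with probability

$$
\mathcal T(\lambda)=p_B+(1-p_B-p_I)\lambda . \tag{2}
$$

In particular, $\mathcal T(0)=p_B$ and $\mathcal T(\lambda_0)=\lambda_0$. We write $Z_t$ for the state of the current process at time $t$.

*2) Actions:* At each time $t=0,1,\ldots$, the user chooses C (continue), S (switch), or D (declare). Under C, the state $Z_{t+1}$ is obtained from $Z_t$ by one step of the chain. Under S, it is the state of a new process, which is idle with probability $\lambda_0$ independently of the past. Action D ends the search, at a time denoted by $T$.

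*3) Observations:* After C or S, the user sees $X_{t+1}$. Given $Z_{t+1}=z$ and the past, it has density $f_z$. The densities $f_0,f_1$ are arbitrary. The belief is

$$
\Lambda_t=\Pr[Z_t=1\mid X_1,\ldots,X_t],
$$

with any initial value $\Lambda_0=\lambda\in[0,1]$. A fresh search has $\lambda=\lambda_0$.

*4) Cost:* A policy $\pi=(\pi_0,\pi_1,\ldots)$ is a sequence of measurable maps, with action $\pi_t(X_1,\ldots,X_t)$ at time $t$. For a penalty $\gamma>0$, its cost is

$$
J_\pi(\lambda)=\mathbb E[T]+\gamma\Pr[T<\infty,\ Z_T=0]. \tag{3}
$$

Randomization only averages such costs, so it cannot lower their infimum.

Minimizing (3) is the problem [2, (9)] to which the theorem refers. As in [2], the penalty stands in for a bound $\zeta$ on the probability of a false declaration. A minimizer of (3) whose error probability equals $\zeta$ has the least delay among all policies that meet this bound.

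### B. The Value Functions

Let $V(\lambda)=\inf_\pi J_\pi(\lambda)$. Let $V_S,V_C,V_D$ be the same infimum taken over policies whose first action is S, C, D, respectively. By definition, $V=\min\{V_S,V_C,V_D\}$.

A policy that begins with a measurement is completed by a sequence $\sigma=(\pi_1,\pi_2,\ldots)$. Let $c_z(\sigma)\in[1,\infty]$ be its expected cost when $Z_1=z$, including the first measurement. This number depends neither on $Z_0$ nor on whether the first action was C or S. With the convention $0\cdot\infty=0$, define

$$
W(q)=\inf_\sigma\,\{(1-q)\,c_0(\sigma)+q\,c_1(\sigma)\},\qquad 0\le q\le1. \tag{4}
$$

This function is concave by its form. Declaring at time 1 shows that $1\le W(q)\le1+\gamma(1-q)$. Moreover,

$$
V_S=W(\lambda_0),\qquad V_C(\lambda)=W(\mathcal T(\lambda)),\qquad V_D(\lambda)=\gamma(1-\lambda). \tag{5}
$$

Hence $V$ is bounded and concave, and in particular measurable.

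We need only the easy half of the dynamic programming equation. Given $X_1=x$, the maps $\pi_t(x,\cdot)$, $t\ge1$, form a policy for the same problem with initial belief $\Lambda_1$. The conditional expected remaining cost is therefore at least $V(\Lambda_1)$. Averaging and taking the infimum over $\sigma$ gives

$$
W(q)\ \ge\ 1+\mathbb E_q[V(\Lambda_1)], \tag{6}
$$

where both the expectation and the posterior $\Lambda_1$ are computed under $\Pr[Z_1=1]=q$.

### C. Optimality of the Threshold Policy

The first lemma contains the main step. The second says that it suffices to choose a minimizing action at every belief.

*Lemma 1:* If $p_B+p_I\le1$, then $V_C$ is concave, continuous, and nonincreasing on $[0,1]$.

*Proof:* See Appendix A. ■

*Lemma 2:* Let $a:[0,1]\to\{\mathrm S,\mathrm C,\mathrm D\}$ be measurable, with $V_{a(\lambda)}(\lambda)=V(\lambda)$ for all $\lambda$. Then taking action $a(\Lambda_t)$ at each time $t$ is optimal from every initial belief.

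*Proof:* See Appendix B. ■

Following [2], we call the problem *nontrivial* when a fresh search should not end without a measurement. In terms of the penalty, this means

$$
\gamma(1-\lambda_0)>V_S. \tag{7}
$$

*Theorem 1 (Zhao and Ye):* Suppose that $p_B+p_I\le1$. In the nontrivial case (7), there is a threshold $\eta_d\in(\lambda_0,1]$ such that the rule

$$
\pi^*_\infty(\lambda)=
\begin{cases}
\mathrm S, & 0\le\lambda<\lambda_0,\\
\mathrm C, & \lambda_0\le\lambda<\eta_d,\\
\mathrm D, & \eta_d\le\lambda\le1
\end{cases} \tag{8}
$$

minimizes (3) from every initial belief. If (7) fails, there is instead an $\eta_d\in[0,\lambda_0]$ such that it is optimal to switch below $\eta_d$ and declare otherwise.

*Proof:* The function $G=\min\{V_S,V_C\}-V_D$ is concave and continuous, and $G(1)\ge1$. Thus $\{G\ge0\}$, the set on which D is a minimizing action, is an interval $[\eta_d,1]$. By (5), $V_C(\lambda_0)=V_S$. Condition (7) therefore says exactly that $G(\lambda_0)<0$, that is, $\eta_d>\lambda_0$.

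Since $V_C$ is nonincreasing, $V_S\le V_C(\lambda)$ for $\lambda<\lambda_0$, and $V_C(\lambda)\le V_S$ for $\lambda\ge\lambda_0$. In both cases of the theorem, the stated rule thus chooses a minimizing action at every belief. It is optimal by Lemma 2. ■

## III. EXTENSIONS AND DISCUSSIONS

Nothing in this section is needed for Theorem 1.

### A. Uniqueness of the Optimal Action

If $p_B+p_I<1$, the minimizing action is unique at every belief other than $\lambda_0$ and $\eta_d$.

Indeed, Lemma 1 gives $V_C(0)\ge V_S$, so $V(0)=\min\{V_S,\gamma\}$. Also $V_S\le1+\gamma(1-\lambda_0)<1+\gamma$. By (1),

$$
W(0)\ \ge\ 1+\min\{V_S,\gamma\}\ >\ V_S=W(\lambda_0).
$$

Concavity now gives $W(q)>V_S$ for $q<\lambda_0$, and $W(q)<V_S$ for $q>\lambda_0$. Since $\mathcal T$ is strictly increasing and fixes $\lambda_0$, the same strict inequalities hold for $V_C$. Finally, $G<0$ below $\eta_d$, while concavity and $G(1)>0$ give $G>0$ above $\eta_d$.

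If $p_B+p_I=1$, then $\mathcal T\equiv\lambda_0$, and S and C tie at every belief.

### B. A Positive Switching Time

Suppose that each switch costs an additional $\tau_s>0$, as in [2, Section V-B]. Include the charges for switches at times $t\ge1$ in $c_z(\sigma)$. The only change in (5) is that $V_S=\tau_s+W(\lambda_0)$. Inequality (6) and Appendix A apply unchanged. Appendix B applies once the accumulated charges are added to the elapsed time.

Thus $V_C$ is continuous and nonincreasing, with $V_C(\lambda_0)<V_S$. It follows that $\{V_C>V_S\}=[0,\eta_s)$ for some $\eta_s\in[0,\lambda_0)$. As before, it is optimal to declare on an interval $[\eta_d,1]$. Below $\eta_d$, it is optimal to switch if $\lambda<\eta_s$ and to continue otherwise.

### C. The Condition on the Transition Probabilities

The hypothesis $p_B+p_I\le1$ cannot be dropped. Take any pair with $p_B+p_I>1$, so that $p_B>\lambda_0$, and let $f_0,f_1$ have disjoint supports. Each measurement then reveals the state, so $W(q)=1+(1-q)V(0)$. Since $V(0)\ge\min\{1,\gamma\}>0$,

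$$
V_C(0)=W(p_B)<W(\lambda_0)=V_S.
$$

Switching at belief 0 is therefore not optimal. The example satisfies (7) for large $\gamma$, because switching until an idle state is seen gives $V_S\le1/\lambda_0$.

## IV. CONCLUSION

For infinitely many identical ON–OFF processes with $p_B+p_I\le1$, the threshold rule of Zhao and Ye follows from concavity and one comparison with a wasted measurement. The comparison uses the fact that a switch erases all dependence on the abandoned process. This fails when there are finitely many processes and revisits are allowed, so that regime requires a different argument.

## APPENDIX A
## PROOF OF LEMMA 1

Start from a process known to be busy. The user may continue once, discard the measurement, and then follow any policy that begins with S. The cost of that policy does not depend on the abandoned process, so $V_C(0)\le1+V_S$. The user may also continue once and then declare, so $V_C(0)\le1+\gamma=1+V_D(0)$. Trivially, $V_C(0)\le1+V_C(0)$. The least of these three bounds gives

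$$
W(p_B)=V_C(0)\le1+V(0)\le W(0),
$$

where the last step is (6) at $q=0$, for which $\Lambda_1=0$. This proves (1).

For $p_B\le q<q'\le1$, concavity of $W$ yields

$$
\frac{W(q')-W(q)}{q'-q}\ \le\ \frac{W(p_B)-W(0)}{p_B}\ \le\ 0 .
$$

So $W$ is nonincreasing on $[p_B,1]$. Being finite and concave, it is also continuous on $(0,1)$. When $p_B+p_I\le1$, the map $\mathcal T$ is affine and nondecreasing, with range $[p_B,1-p_I]\subset(0,1)$. Hence $V_C=W\circ\mathcal T$ is concave, continuous, and nonincreasing. ■

## APPENDIX B
## PROOF OF LEMMA 2

Run the policy from belief $\lambda$. On the event $\{T>t\}$, it chooses a minimizing action in $\{\mathrm S,\mathrm C\}$. By (5), we then have $V(\Lambda_t)=W(q)$ with $q=\Pr[Z_{t+1}=1\mid X_1,\ldots,X_t]$. On this event, (6) gives

$$
V(\Lambda_t)\ \ge\ 1+\mathbb E[V(\Lambda_{t+1})\mid X_1,\ldots,X_t].
$$

Multiply by the indicator of $\{T>t\}$, take expectations, and sum over $0\le t<n$. Writing $T\wedge n=\min\{T,n\}$, we obtain

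$$
\begin{aligned}
V(\lambda)&\ge\mathbb E[T\wedge n]+\mathbb E[V(\Lambda_{T\wedge n})]\\
&\ge\mathbb E[T\wedge n]+\gamma\Pr[T\le n,\ Z_T=0].
\end{aligned}
$$

The second line uses $V\ge0$ and the fact that, on $\{T=t\}$,

$$
V(\Lambda_t)=\gamma(1-\Lambda_t)=\gamma\Pr[Z_t=0\mid X_1,\ldots,X_t].
$$

Letting $n\to\infty$, monotone convergence shows that the policy costs at most $V(\lambda)$. It is therefore optimal. ■
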